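# On the Depth and Topology Awareness of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology awareness of a graph neural network (GNN) can be measured by the distortion with which its embedding preserves shortest-path distance, and existing generalization bounds are informative when this distortion is small. We ask how small an $L$-layer GNN can make it. For $n$-node graphs of diameter $D$ with random node features, the best worst-case distortion is $\Theta(\min\{D,\ \ln n+\frac DL\ln(2+\frac nL)\})$. We also study the leading constant, allowing $b$ bits of parameters to be trained on the input itself. Put $q=(n/((b+1)L))^{1/L}$. When $D$ is sufficiently large compared with $L$, the optimal distortion is within a factor $9/8+o(1)$ of $D(\sqrt q-1)/\sqrt{q+1}$. This formula is asymptotically exact whenever $q$ tends to an integer at least $2$ or to infinity. The lower bounds hold on trees, for every architecture. The upper bounds use max-aggregation of heavy-tailed features.

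## 1 Introduction

A GNN computes the embedding of a node from a neighbourhood of that node. Su and Wu [1] call the network *topology aware* when this embedding has small distortion $\alpha$ with respect to a structural distance, their main example being the shortest-path distance. They bound the risk on a group of test nodes in terms of $\alpha$, and relate small $\alpha$ to unequal accuracy across groups. Their analysis takes $\alpha$ as given.

It is therefore natural to ask which values of $\alpha$ message passing can reach. Bourgain's theorem [2] gives distortion $O(\ln n)$, but its coordinates depend on the whole graph. At the other extreme, independent random codes give distortion about $D$ without looking at any edge. The transductive setting adds a further possibility, since training may store global information about the graph in the weights.

This paper determines what is possible between these extremes. Our contributions are as follows.

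1. We construct a max-aggregation GNN of logarithmic width whose embedding varies slowly along every edge and separates distant nodes (Theorem 1). We prove a corresponding lower bound on trees for all $L$-layer networks, trained or not (Theorem 2).
2. We determine the optimal distortion of untrained networks up to absolute constants, for all $n$, $D$ and $L$ (Theorem 3).
3. We determine the leading constant within a factor $9/8$, and exactly at integer growth rates. To this accuracy, training $b$ bits has the effect of replacing $n$ by $n/(b+1)$ (Theorem 4).

## 2 Related Work

### 2.1 Distance Awareness of GNNs

The $O(\ln n)$ bound of Bourgain is tight on expanders [3]. Position-aware GNNs [4] adapt his construction and also use truncated distances. Truncation at radius $L\le D$ immediately gives distortion $O(\frac DL\ln n)$, which we take as the baseline. Le, Ruiz and Dhara [5] prove dimension–distortion trade-offs for landmark embeddings of random graphs, and observe that GNN distance predictions saturate beyond the network depth. Loukas [6] proves depth–width lower bounds through distributed computing. We know of no earlier tight depth–distortion trade-off, or of any result on its leading constant or its dependence on the number of trained parameters.

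### 2.2 Local Algorithms and Volume Growth

On the $(q+1)$-regular tree, an equivariant local function of i.i.d. labels has neighbour correlation at most $2\sqrt q/(q+1)$ [7]. Lemma 2 extends this bound to the irregular trees that we need; related spectral bounds appear in [8]. Hutchcroft, Rospuskova and Tamuz [9] show that local coordination forces amenability, and our passage from a local rule to a distribution of influence over nodes is in the spirit of their work.

The same expression appears in the Brooks–Fujiwara inequality between volume growth and spectrum [10], which is proved with exponentially decaying test functions. Our network realizes this idea by message passing. It combines the exponential shifts of Miller, Peng and Xu [11] with the max-pooling and normalization of GraphSAGE [12].

## 3 Framework

### 3.1 GNN Preliminaries

Graphs are finite, connected and unweighted unless stated otherwise. We write $d$ for the shortest-path distance and $B(v,L)$ for the ball of radius $L$ around $v$. Node features are i.i.d., from a law chosen by the network designer. They may include random identifiers, but they carry no information about the graph, so all awareness must come from the edges or from training.

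**Definition 1 (network).** The *view* of $v$ is the subgraph induced on $B(v,L)$, rooted at $v$, with each node labelled by its feature and its degree in the full graph. A *depth-$L$ network* is a measurable, isomorphism-invariant map from views to $\ell_2$. Its output at $v$ is denoted $h_v$.

This covers $L$-layer message passing with any width, aggregation and update functions.

**Definition 2 (trained model).** A *$b$-bit model* is a feature law together with a list of at most $2^b$ depth-$L$ networks. Training selects the best member after seeing the entire graph and all its features.

The case $b=0$ is a single network used on all graphs. The definition also covers a virtual node that broadcasts $b$ bits in total.

### 3.2 Optimal Topology Awareness

As in [1], an embedding has *distortion at most $\alpha$* if there is $r>0$ such that
$$r\,d(u,v)\le\|h_u-h_v\|\le\alpha r\,d(u,v)\qquad\text{for all }u,v.$$

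**Definition 3 (optimal distortion).** Let $\alpha^*(n,D,L,b)$ be the infimum of the $\alpha$ for which some $b$-bit model of depth $L$ has the following property. On every graph with at most $n$ nodes and diameter at most $D$, with probability at least $1/2$, some member has distortion at most $\alpha$.

Throughout, we write
$$K=\frac{n}{(b+1)L},\qquad \Phi(\gamma)=\frac{\sqrt\gamma-1}{\sqrt{\gamma+1}}=\sqrt{1-\frac{2\sqrt\gamma}{\gamma+1}}\quad(\gamma\ge1).$$
Since $\Phi(e^x)=\sqrt{\tanh(x/4)\tanh(x/2)}$, the function $\Phi$ increases to $1$, and
$$\Phi(e^x)/x\ \text{ is decreasing},\qquad \lim_{x\downarrow0}\Phi(e^x)/x=1/\sqrt8,\qquad \Phi(e^x)=\Theta(\min\{1,x\}).\tag{1}$$

## 4 Main Results

We first give a network and an obstruction, and then combine them to estimate $\alpha^*$. All proofs are in the appendices.

### 4.1 A Max-Aggregation Network

Fix $\Lambda\ge1$, and put $\gamma=e^{\Lambda/L}$ and $p=2\Lambda/L$. One *head* has $m$ channels. With independent standard exponential variables $E_v^i$, it computes coordinatewise
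$$W_v^{(0),i}=\min\Big\{\gamma^L,\max\Big\{1,\frac p{E_v^i}\Big\}\Big\},\qquad W_v^{(t)}=\max\Big\{W_v^{(t-1)},\ \gamma^{-1}\max_{u\sim v}W_u^{(t-1)}\Big\}.$$
It outputs the unit vector $\xi_v=\big(W_v^{(L)}/\|W_v^{(L)}\|_1\big)^{1/2}$. The network output $y_v$ concatenates $k$ independent heads, each scaled by $k^{-1/2}$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $m$ and $C_\varepsilon$ with the following property. Let $n\ge2$, $k=\lceil10\varepsilon^{-2}\ln n\rceil$ and $e^\Lambda\ge C_\varepsilon\Lambda N/L$. Then on every graph with at most $n$ nodes:*

*(a) Always $\|y_u-y_v\|\le\sqrt2\,\Phi(\gamma)\,d(u,v)$, and $y_u^i\le\gamma^{d(u,v)}y_v^i$ for every coordinate $i$.*

*(b) With probability at least $7/8$, we have $\|y_u-y_v\|\ge\sqrt2(1-\varepsilon)$ for all pairs with $d(u,v)>2L$ and $|B(u,L)|\le N$.*

The heavy tail of the features puts most of the weight of each head on a few random channels, so distant nodes receive almost orthogonal outputs. The cap $\gamma^L$ makes part (a) hold for every outcome.

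### 4.2 An Obstruction on Trees

**Theorem 2.** *There is a function $\Phi_-\ge\frac89\Phi$ on $(1,\infty)$ such that $\Phi_-/\Phi\to1$ at each integer $\gamma\ge2$, with equality there, and*
$$\lim_{\gamma\downarrow1}\Phi_-(\gamma)/\Phi(\gamma)=\sqrt8\,\Phi(2)/\ln2=0.975\ldots,$$
*for which the following holds. For each $\delta\in(0,1)$ there is $C_\delta\ge1$ such that, if*
$$\gamma^L\ge2,\qquad C_\delta\gamma^{L+4}\le K,\qquad 20L\le D\le n/2,$$
*then every $b$-bit model of depth $L$ fails on some tree with at most $n$ nodes and diameter at most $D$. Precisely, with probability at least $0.6$, all its members have distortion at least*
$$(1-\delta)\,\Phi_-(\gamma)\,(D-18L).$$

Every $n$-node tree embeds in Hilbert space with distortion $O(\sqrt{\ln\ln n})$ [13]. In contrast, for $b=0$ and $\ln n\le D\le\sqrt n$, Theorem 2 gives distortion $\Omega(\ln n)$ on trees even at depth $L=\lfloor D/40\rfloor$. The obstruction therefore comes from locality.

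### 4.3 Depth and Distortion

**Theorem 3.** *For all integers $n\ge D\ge2$ and $L\ge1$,*
$$\alpha^*(n,D,L,0)=\Theta\Big(\min\Big\{D,\ \ln n+\frac DL\ln\Big(2+\frac nL\Big)\Big\}\Big).$$
*The upper bound is attained by max-aggregation with $O(\ln^2n)$ channels.*

The three terms correspond to random codes, Bourgain's embedding and the cost of locality. In particular, for $\ln n\le D\le\sqrt n$, matching Bourgain's bound requires depth $\Omega(D)$.

### 4.4 The Leading Constant and the Effect of Training

**Theorem 4.** *Consider a sequence of parameters with $n\to\infty$ and $D\le n/2$ that satisfies one of the following:*

*(i) $b=0$, $K\to\infty$ and $D\ln K/(L\ln n)\to\infty$;*

*(ii) $\ln K/\ln\ln n\to\infty$ and $D\ge L\ln^2n$, with $b$ otherwise arbitrary.*

*Put $q=K^{1/L}$. Then*
$$\frac89-o(1)\ \le\ \frac{\alpha^*(n,D,L,b)}{D\,\Phi(q)}\ \le\ 1+o(1).$$
*The ratio tends to $1$ if $q$ tends to an integer at least $2$ or to infinity. If $q\to1$, then*
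$$(0.345-o(1))\frac{D\ln K}L\le\alpha^*(n,D,L,b)\le(0.354+o(1))\frac{D\ln K}L .$$

At integer growth rates, no architecture asymptotically improves on our construction. Training enters the formula only through the ratio $n/(b+1)$, and the construction uses it to memorize coordinates for a set of landmarks.

## 5 A Case Study on Shallow GNNs

We now apply these results to depths of the kind used in practice.

**Constant depth.** Fix $L$, for example $L=2$. Let $D\to\infty$ and $n/(b+1)\to\infty$, with $D\le n/2$. Theorem 2 applies with every fixed integer $\gamma\ge2$, and random codes give a matching upper bound (Appendix C). Hence
$$\alpha^*=(1+o(1))D .$$
In the worst case, a trained shallow GNN is thus no more topology aware than a network that ignores the edges.

**Logarithmic depth.** Under the hypotheses of Theorem 4, depth $L\sim\log_qK$ gives the following limits.

| $q$ | 2 | 3 | 4 | 9 |
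|---|---|---|---|---|
| $\lim\alpha^*/D$ | 0.239 | 0.366 | 0.447 | 0.632 |

Training $\sqrt n$ bits halves the depth at which each entry is reached.

**Subgroup generalization.** Theorem 2 of [1] compares two test groups when their distances to the training set differ by a factor of at least a constant times $\alpha$. These distances lie between $1$ and $D$. For shallow networks on our trees, it can therefore compare only groups at bounded distance from the training set with groups at distance $\Omega(D)$. This does not conflict with the experiments in [1]. They measure average distances to the training set, which do not bound $\alpha$.

## 6 Conclusion and Discussion

The topology awareness available to a GNN is governed by the growth rate $q=(n/((b+1)L))^{1/L}$. Trees with this growth rate limit every architecture. Max-aggregation matches the limit up to a small constant, and matches it exactly when the rate is an integer.

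### 6.1 Limitations and Future Work

We do not determine the exact constant at non-integer rates, where a factor of at most $9/8$ remains, or as $q\to1$, where about $2.5\%$ remains. The upper bound for trained models assumes $D\ge L\ln^2n$. Finally, the results are worst-case and use uninformative features. Particular graphs, or features that already encode position, may allow smaller distortion.

## References

1. J. Su, C. Wu. On the topology awareness and generalization performance of graph neural networks. ECCV 2024.
2. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math., 1985. See also J. Matoušek, *Lectures on Discrete Geometry*, §15.7.
3. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica, 1995.
4. J. You, R. Ying, J. Leskovec. Position-aware graph neural networks. ICML 2019.
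5. M. Le, L. Ruiz, S. Dhara. arXiv:2504.08216 and arXiv:2607.10074.
6. A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR 2020.
7. Á. Backhausz, B. Szegedy, B. Virág. Ramanujan graphings and correlation decay in local algorithms. Random Structures & Algorithms, 2015.
8. M. Rahman. A lower bound on the spectrum of unimodular networks. arXiv:1609.02209.
9. T. Hutchcroft, O. Rospuskova, O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571.
10. R. Brooks, Math. Z. 178, 1981; K. Fujiwara, Growth and the spectrum of the Laplacian of an infinite graph, Tohoku Math. J., 1996.
11. G. Miller, R. Peng, S. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
12. W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS 2017.
13. J. Matoušek. On embedding trees into uniformly convex Banach spaces. Israel J. Math., 1999.

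## Appendix A. Proof of Theorem 1

**Part (a).** Consider one head. The initial values lie in $[1,\gamma^L]$, so a node outside $B(v,L)$ could never beat $v$ itself. Hence
$$W_v^i:=W_v^{(L),i}=\max_{z\in B(v,L)}\gamma^{-d(v,z)}W_z^{(0),i}=\max_{z}\gamma^{-d(v,z)}W_z^{(0),i}.$$
For an edge $uv$ this gives $W_u^i/W_v^i\in[\gamma^{-1},\gamma]$, and therefore $\xi_u^i\le\gamma\xi_v^i$.

Put $a_i=\sqrt{W_u^i}$ and $c_i=\sqrt{W_v^i}$. As in the proof of Kantorovich's inequality, sum $(\gamma^{1/2}c_i-a_i)(a_i-\gamma^{-1/2}c_i)\ge0$ over $i$ to obtain
$$(\gamma^{1/2}+\gamma^{-1/2})\langle a,c\rangle\ge\|a\|^2+\|c\|^2\ge2\|a\|\|c\|.$$
Thus $\|\xi_u-\xi_v\|^2\le2\Phi(\gamma)^2$. Averaging over heads and following a shortest path proves (a).

**Part (b).** Fix a pair $u,v$ as in the statement. Since $d(u,v)>2L$, there are nodes at every distance $0,\dots,L$ from $u$. Hence
$$Z:=\sum_{z\in B(u,L)}\gamma^{-d(u,z)}\ge\int_0^Le^{-\Lambda s/L}\,ds\ge\frac L{2\Lambda}=\frac1p .$$
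The variables $\hat E_i=Z\min_{z\in B(u,L)}\gamma^{d(u,z)}E_z^i$ are independent standard exponentials. Set
$$U_i=\max\{1/(pZ),\,1/\hat E_i\},\qquad\text{so that}\qquad\mathbb E\sqrt{U_i}\le1+\sqrt\pi<3 .$$

The probability that the cap $\gamma^L$ is active somewhere in $B(u,L)$ is at most $mNpe^{-\Lambda}\le2m/C_\varepsilon$. If it is not active, then $W_u^i=pZU_i$ for all $i$. Since $\|\xi_u\|_1\le\sqrt m$ always, for every $T>0$ we have
$$\frac{\mathbb E\|\xi_u\|_1}{\sqrt m}\le\frac3{\sqrt T}+\Pr\Big(\sum_{i\le m}1/\hat E_i<Tm\Big)+\frac{2m}{C_\varepsilon}.$$
Take $T=(18/\varepsilon)^2$. As $1/\hat E_i$ has infinite mean, the law of large numbers gives an $m$ for which the second term is at most $\varepsilon/6$. Then take $C_\varepsilon=12m/\varepsilon$. By the symmetry between channels, the left side equals $\|\mathbb E\xi_u\|$, so $\|\mathbb E\xi_u\|\le\varepsilon/2$.

The balls around $u$ and $v$ are disjoint, so $\mathbb E\langle\xi_u,\xi_v\rangle=\langle\mathbb E\xi_u,\mathbb E\xi_v\rangle\le\varepsilon/2$. Hoeffding's inequality over the heads gives
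$$\Pr(\langle y_u,y_v\rangle>\varepsilon)\le e^{-k\varepsilon^2/2}\le n^{-5}.$$
A union bound over pairs proves (b). ∎

## Appendix B. Proof of Theorem 2

**Outline of the proof.**

1. We define a random infinite tree of growth rate $\gamma$.
2. We show that bounded local outputs must vary along its edges.
3. We convert this into a statement about quantiles of arbitrary outputs.
4. We assemble enough finite pieces of the tree to defeat all $2^b$ networks at once.

### B.1 The Random Tree

Define an integer $\ell$, an offspring number $X$ and a length $Y$ as follows.

- If $\gamma\ge2$, let $\ell=Y=1$, and let $X\in\{\lfloor\gamma\rfloor,\lfloor\gamma\rfloor+1\}$ have mean $\gamma$.
- If $\gamma<2$, let $X=2$ and $\ell=\lfloor\log_\gamma2\rfloor$, and let $Y\in\{\ell,\ell+1\}$ satisfy $\mathbb E\gamma^{-Y}=1/2$.

In both cases $\mathbb EX\cdot\mathbb E\gamma^{-Y}=1$. The hypothesis $\gamma^L\ge2$ gives $\ell\le L$.

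The *skeleton* consists of an edge $uv$, with independent Galton–Watson trees of offspring law $X$ grown from $u$ and from $v$. To obtain $T$, replace each skeleton edge by a path whose length is an independent copy of $Y$. We use two symmetries.

- **(S1)** The law of $T$ is invariant under exchanging $u$ and $v$.
- **(S2)** Given their number $X+1$, the branches at $u$, including the branch through $v$, are i.i.d.

Define
$$\bar a=\mathbb E\frac1{X+1}\le\frac13,\qquad\theta(a)=\sqrt{1-a}-\sqrt a,\qquad\Phi_-(\gamma)=\frac{\theta(\bar a)}{\mathbb EY}.$$

**Lemma 1.** *The function $\Phi_-$ has the properties stated in Theorem 2.*

*Proof.* Note that $\Phi(\gamma)=\theta(a_0)$, where $a_0=1/(\gamma+1)$. First let $\gamma=j+t\ge2$, with $j$ an integer and $0\le t<1$. Direct calculation gives
$$0\le\bar a-a_0=\frac{t(1-t)\,a_0}{(j+1)(j+2)}\le\frac{a_0}{48}.$$
Since $|\theta'|\le a_0^{-1/2}$ on $[a_0,1/2]$, we get $\Phi-\Phi_-\le1/(48\sqrt3)<\Phi(2)/9\le\Phi/9$. The difference vanishes at $t=0$ and tends to $0$ as $t\to0$ or $t\to1$.

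Now let $\gamma=e^x<2$, so that $\Phi_-=\Phi(2)/\mathbb EY$. Applying Jensen's inequality and Hoeffding's lemma to $\mathbb Ee^{-xY}=1/2$ gives
$$\ln2\le x\,\mathbb EY\le\ln2+x^2/8 .$$
With (1), this yields the limit at $1$ and the bound
$$\frac{\Phi_-}{\Phi}\ge\frac{\sqrt8\,\Phi(2)}{(1+\frac18\ln2)\ln2}>0.89 .$$
Finally, $\mathbb EY\to1$ as $\gamma\uparrow2$. ∎

### B.2 Variation of Bounded Outputs

Let $f$ be a depth-$L$ network with bounded outputs. Given $T$, regard $\bar f_z=f_z-\mathbb E[f_z\mid T]$ as a vector in $L^2(\text{features};\ell_2)$, and let $\sigma_z$ be its norm. Put
$$\kappa=\|\bar f_u/\sigma_u-\bar f_v/\sigma_v\|$$
if $\sigma_u\sigma_v>0$, and $\kappa=\sqrt2$ otherwise.

**Lemma 2.** $\mathbb E\kappa\ge\sqrt2\,\theta(\bar a)$.

*Proof.* Use the Hoeffding (Efron–Stein) decomposition
$$\bar f_z=\sum_{\emptyset\ne S\subseteq B(z,L)}f_z^S,$$
in which components indexed by different sets $S$ are orthogonal, even for different $z$. Let $\pi_S$ be the law of the skeleton node obtained by choosing a uniform element of $S$ and then a uniform nearest skeleton node. Define
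$$\nu_z(w)=\sigma_z^{-2}\sum_S\pi_S(w)\|f_z^S\|^2 .$$
This is a probability measure on the skeleton. If $\sigma_z=0$, set $\nu_z=0$ instead.

Deleting the skeleton edge $uv$ leaves two sides. Let $a$ be the $\nu_u$-mass of the side of $v$, and let $a'$ be the $\nu_v$-mass of the side of $u$. The $\nu_u$-masses of the branches at $u$ sum to at most $1$, and the construction commutes with isomorphisms. Hence (S2) gives $\mathbb Ea\le\bar a$, and (S1) gives $\mathbb Ea'\le\bar a$.

Put $s=1-a-a'$. If $\sigma_u\sigma_v>0$, repeated use of Cauchy–Schwarz gives
$$\frac{\langle\bar f_u,\bar f_v\rangle}{\sigma_u\sigma_v}\le\sum_w\sqrt{\nu_u(w)\nu_v(w)}\le\sqrt{a(1-a')}+\sqrt{a'(1-a)}\le\sqrt{1-s^2}.$$
Thus $\kappa\ge\psi(|s|)$, where $\psi(s)=\sqrt{1+s}-\sqrt{1-s}$. This also holds when $\sigma_u\sigma_v=0$, because $\psi\le\sqrt2$. The function $\psi$ is increasing and convex on $[0,1]$, so
$$\mathbb E\kappa\ge\psi(1-2\bar a)=\sqrt2\,\theta(\bar a).\qquad∎$$

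### B.3 Quantiles of Arbitrary Outputs

Let $h$ be any depth-$L$ network. Let $h'$ denote its output on the same tree $T$ with independent features. Put
$$A=\|h_u-h_v\|/d(u,v),\qquad B=\|h_u-h'_u\|.$$

**Lemma 3.** *There is $\eta\in(0,1)$, depending only on $\delta$, such that for every $R>0$,*
$$\Pr(B<R)\le\eta\quad\Longrightarrow\quad\Pr\big(A>(1-\delta)\Phi_-(\gamma)R\big)>\eta .$$

*Proof.* Choose $\tau>0$ with $(1-\delta)\sqrt{\tau/(1-e^{-\tau})}\le1-\delta/2$. The Gaussian kernel is positive definite, so there is a bounded continuous map $\Psi:\ell_2\to\ell_2$ with
$$\|\Psi x-\Psi x'\|^2=1-e^{-\tau\|x-x'\|^2/R^2}.$$
We apply Lemma 2 to $f=\Psi\circ h$.

Suppose both probabilities in the statement are at most $\eta$. By (S1), $\Pr(\|h_v-h_v'\|<R)\le\eta$ as well. Call $T$ *good* if each of these three events has conditional probability at most $\sqrt\eta$ given $T$. By Markov's inequality, $T$ is good with probability at least $1-3\sqrt\eta$.

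For good $T$ and $z\in\{u,v\}$,
$$2\sigma_z^2=\mathbb E\big[\|f_z-f_z'\|^2\mid T\big]\ge(1-\sqrt\eta)(1-e^{-\tau}),$$
and
$$\|\bar f_u-\bar f_v\|\le\sqrt\tau\,(1-\delta)\Phi_-(\gamma)\,d(u,v)+\eta^{1/4}.$$
The identity $\|\bar f_u-\bar f_v\|^2=(\sigma_u-\sigma_v)^2+\sigma_u\sigma_v\kappa^2$ gives $\kappa\le\|\bar f_u-\bar f_v\|/\sqrt{\sigma_u\sigma_v}$. For every $T$ we have $\kappa\le2$. Taking expectations and using $\Phi_-(\gamma)\,\mathbb E\,d(u,v)=\theta(\bar a)$, we obtain
$$\sqrt2\,\theta(\bar a)\le\sqrt2\,\frac{\sqrt\tau(1-\delta)\theta(\bar a)+\eta^{1/4}}{\sqrt{(1-\sqrt\eta)(1-e^{-\tau})}}+6\sqrt\eta .$$
Since $1/5\le\theta(\bar a)\le1$, this is false once $\eta$ is small enough in terms of $\delta$. ∎

### B.4 The Finite Tree

Let $r=L+\ell+2\le4L$, and let $\Gamma$ be the ball of radius $r$ around $u$ in $T$. The views of $u$ and $v$ involve only nodes within distance $r-1$ of $u$.

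We first bound $|\Gamma|$. Root the skeleton at $u$. In each generation, the sum of $\gamma^{-d(u,z)}$ has expectation at most $(\mathbb EX+1)/\mathbb EX\le3/2$. Hence $\Gamma$ contains at most $\frac32(r/\ell+1)\gamma^r$ skeleton nodes in expectation. Each of them, together with the interiors of the paths to its children, accounts for at most $1+(\gamma+2)\ell\le4\gamma\ell$ nodes. Using $\gamma^\ell\le2\gamma$, we get
$$\mathbb E|\Gamma|\le60L\gamma^{L+4}.$$

Let $k=\lceil(b+2)/\eta\rceil\le3(b+1)/\eta$. Sample $\Gamma_1,\dots,\Gamma_k$ independently, and take an identical copy $\Gamma_j'$ of each. Take a path of length $D-18L$. Join every $\Gamma_j$ to its first endpoint and every $\Gamma_j'$ to its last endpoint. In each case, use one edge from a node at distance exactly $r$ from the centre of the piece. Call the resulting tree $G$.

The views of the distinguished nodes $u_j,v_j,u_j'$ are unchanged. Each piece lies within distance $2r+1\le9L$ of its endpoint, so $G$ has diameter at most $D$. Also $d(u_j,u_j')\ge D-18L$. With $C_\delta=7200/\eta$, the pieces have expected total size at most $n/20$. Since $D\le n/2$, Markov's inequality gives $|G|\le n$ with probability at least $0.9$.

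Fix one network $h$ of the model, and define
$$A_j=\|h_{u_j}-h_{v_j}\|/d(u_j,v_j),\qquad B_j=\|h_{u_j}-h_{u_j'}\|.$$
These pairs are independent copies of $(A,B)$. Let $R=\sup\{t\ge0:\Pr(B<t)\le\eta\}$. Then $\Pr(B<R)\le\eta\le\Pr(B\le R)$.

By Lemma 3, except with probability $2e^{-\eta k}$, some $B_j$ is at most $R$ and, if $R>0$, some $A_i$ exceeds $(1-\delta)\Phi_-(\gamma)R$. If $B_j=0$, the distortion is infinite. Otherwise it is at least
$$\frac{A_i\,d(u_j,u_j')}{B_j}\ge(1-\delta)\Phi_-(\gamma)(D-18L).$$

Summed over the model, the exceptional probability is at most $2^{b+1}e^{-b-2}<0.28$. Thus, with probability greater than $0.6$, we have $|G|\le n$ and all members satisfy this bound. Some fixed $G$ with $|G|\le n$ therefore has conditional probability at least $0.6$ over the features. ∎

## Appendix C. Proof of Theorem 3

We use two standard embeddings. Different blocks of a network always use independent feature components.

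**Random codes.** Give each node an independent uniform vector in $\{\pm1\}^{O(\varepsilon^{-2}\ln n)}$. By Hoeffding's inequality, with probability at least $1/2$ all pairwise distances agree up to a factor $1+\varepsilon$. Hence
$$\alpha^*\le(1+\varepsilon)D.\tag{2}$$

**Bourgain's embedding** [2, 3]. There are $M=O(\ln^2n)$ probabilities $p_i$, depending only on $n$, with the following property. In a metric space $(V,\rho)$ with at most $n$ points, let $S_i$ contain each point independently with probability $p_i$. Then $F_v=M^{-1/2}(\rho(v,S_i))_{i\le M}$ is $1$-Lipschitz. With probability at least $7/8$, it satisfies $\|F_u-F_v\|\ge c\,\rho(u,v)/\ln n$ for all pairs, where $c>0$ is absolute.

We take $\rho=\min\{d,L\}$, with $\rho(v,\emptyset)=L$. Then
$$\rho(v,S_i)=L-\max_{z\in B(v,L)}\big(L\mathbf 1_{z\in S_i}-d(v,z)\big),$$
so $F$ is computed by $L$ layers of max-aggregation.

**Lemma 4.** *Let $L'\ge L$. Suppose $h$ is $\sqrt2\beta$-Lipschitz and $\|h_u-h_v\|\ge\sqrt2(1-\varepsilon)$ whenever $d(u,v)>2L'$. Put $\mu=2\sqrt2L'\ln n/(cLD)$. If $F$ satisfies its lower bound, then $(h,\mu F)$ has distortion at most*
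$$\frac{D\beta+O((L'/L)\ln n)}{1-\varepsilon}.$$

*Proof.* The Lipschitz constant is at most $\sqrt2\beta+\mu$. If $d(u,v)\le2L'$, then $\rho(u,v)\ge d(u,v)L/(2L')$, so $\mu\|F_u-F_v\|\ge\sqrt2\,d(u,v)/D$. For the other pairs, $\|h_u-h_v\|\ge\sqrt2(1-\varepsilon)d(u,v)/D$, because $d(u,v)\le D$. ∎

**Upper bound.** Apply Theorem 1 with $N=n$ and Lemma 4 with $L'=L$. Whenever $\Lambda\ge1$ and $e^\Lambda\ge C_\varepsilon\Lambda n/L$, we get
$$\alpha^*(n,D,L,0)\le\frac{D\,\Phi(e^{\Lambda/L})+O(\ln n)}{1-\varepsilon}.\tag{3}$$
Take $\varepsilon=1/2$ and $\Lambda=C\ln(2+n/L)$, with $C$ a large absolute constant. Then (1), (2) and (3) give the claim.

**Lower bound.** Constant-degree expanders on $N$ nodes have diameter $O(\ln N)$, and every embedding of them in Hilbert space has distortion $\Omega(\ln N)$ [3]. Taking $N$ as large as the constraints permit, and using $\alpha^*\ge1$ when $N$ is bounded, gives $\alpha^*=\Omega(\min\{D,\ln n\})$.

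This suffices when $D\le80L$ or $K=n/L$ is bounded, since then $\frac DL\ln(2+\frac nL)=O(\ln n)$. Otherwise apply Theorem 2 with $\delta=1/2$, diameter $\lfloor D/2\rfloor$ and
$$\gamma=(K/C_\delta)^{1/(L+4)}.\tag{4}$$
For $K$ above an absolute constant, $\gamma^L\ge2$ and $\ln\gamma=\Theta(\ln K/L)$. By (1), $\alpha^*=\Omega(\min\{D,\frac DL\ln K\})$. The two lower bounds together prove the theorem. ∎

## Appendix D. Proof of Theorem 4

Either hypothesis implies $K\to\infty$ and $D/L\to\infty$. By passing to subsequences, we may assume that $q$ converges in $[1,\infty]$.

If $q\to\infty$, use (2), and use Theorem 2 with an arbitrarily large fixed integer $\gamma$. This gives $\alpha^*\sim D\sim D\Phi(q)$. From now on $q$ is bounded, so
$$L\to\infty,\qquad\Phi(q)=\Theta(\ln K/L).$$

**Lower bound.** Take $\gamma$ as in (4). Then $\gamma^L\to\infty$ and $\ln\gamma\sim\ln q$, so $\Phi(\gamma)\sim\Phi(q)$ by (1). Theorem 2 gives
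$$\alpha^*\ge(1-\delta-o(1))\,\frac{\Phi_-(\gamma)}{\Phi(\gamma)}\,D\Phi(q).$$
Let $\delta\downarrow0$ and use Lemma 1. For $q\to1$, the resulting constant is $\Phi(2)/\ln2>0.345$.

**Upper bound under (i).** Apply (3) with $\Lambda=\ln K+2\ln\ln K$. By (1), $\Phi(e^{\Lambda/L})\sim\Phi(q)$. By hypothesis, $\ln n=o(D\Phi(q))$. Now let $\varepsilon\downarrow0$.

**Upper bound under (ii).** Fix $\varepsilon\in(0,1/8)$, and put
$$L_0=\lfloor(1-\varepsilon)L\rfloor,\qquad N=\frac{n\ln^4n}{b+1},\qquad\Lambda=\ln K+6\ln\ln n\sim\ln K .$$
For large $n$, Theorem 1 applies with these values at depth $L_0$. Call its output $y$. Call a node $v$ *heavy* if $|B(v,L_0)|>N$. With probability at least $7/8$, the block $y$ separates all pairs at distance greater than $2L_0$ that contain a non-heavy node. If $N\ge n$, there are no heavy nodes. So assume $N<n$, that is, $b+1>\ln^4n$. We use training to separate heavy pairs.

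*The table.* Random sampling shows that some set $S$ of at most $(n/N)\ln n+1$ landmarks meets $B(v,L_0)$ for every heavy $v$.

Apply Theorem 1 a second time, with depth $L'=\lceil4L\ln n/\varepsilon\rceil$, with $n$ in place of $N$, and with $2\ln n$ in place of $\Lambda$. Fix one outcome for which (b) holds, and call the resulting positive unit vectors $t_v$. They satisfy
$$\|t_u-t_v\|\ge\sqrt2(1-\varepsilon)\ \text{ if }d(u,v)>2L',\qquad t_u^i\le e^\varepsilon t_v^i\ \text{ if }d(u,v)\le2L .$$
They have $O_\varepsilon(\ln n)$ coordinates, each at least $n^{-2}$ for large $n$. Round each coordinate down to a power of $e^{-\varepsilon}$, obtaining $\tilde t_v$.

Include in the features a uniform identifier from $\{1,\dots,n^3\}$. All identifiers are distinct with probability at least $1-1/n$. A table listing the identifier of $a$ and the vector $\tilde t_a$ for each $a\in S$ needs
$$O_\varepsilon\big(((n/N)\ln n+1)\ln^2n\big)=O_\varepsilon(b/\ln n+\ln^2n)\le b$$
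bits for large $n$. The model has one member for each possible table.

*The trained block.* Let $\chi(s)=\min\{1,(L-s)_+/(L-L_0)\}$. Given the table, node $v$ recognizes the landmarks in its view and computes
$$H_v^i=\max_{a\in S\cap B(v,L)}\chi(d(v,a))\,\tilde t_a^i,$$
where an empty maximum is $0$.

The slope of $\chi$ is at most $1/(\varepsilon L)$ in absolute value. For an edge $uv$, every landmark contributing to $H_u$ or $H_v$ is within distance $2L$ of $u$. Therefore
$$|H_u^i-H_v^i|\le\frac{e^\varepsilon t_u^i}{\varepsilon L},\qquad\text{so}\qquad\|H_u-H_v\|\le\frac2{\varepsilon L}.$$
A heavy node $v$ has a landmark within distance $L_0$. Hence $e^{-2\varepsilon}t_v^i\le H_v^i\le e^\varepsilon t_v^i$, and so $\|H_v-t_v\|\le2\varepsilon$. Heavy pairs at distance greater than $2L'$ are thus separated by at least $\sqrt2(1-\varepsilon)-4\varepsilon\ge\sqrt2(1-4\varepsilon)$.

*Conclusion.* Apply Lemma 4 to $(y,H)$ with this $L'$ and with $4\varepsilon$ in place of $\varepsilon$, taking $H=0$ if $N\ge n$. All required events hold together with probability at least $3/4-1/n\ge1/2$. Therefore
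$$\alpha^*\le\frac{D\,\Phi(e^{\Lambda/L_0})+O_\varepsilon(D/L+\ln^2n)}{1-4\varepsilon}.$$
The error term is $O_\varepsilon(D/L)=o(D\Phi(q))$. By (1), $\Phi(e^{\Lambda/L_0})\le(1+o(1))\Phi(q)/(1-\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $\alpha^*\le(1+o(1))D\Phi(q)$. For $q\to1$, the resulting constant is $1/\sqrt8<0.354$. ∎
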